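\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\hW}{\widehat{\mathcal W}}
\newcommand{\bb}{\bar\beta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks[1]
\title{Horizon-Free Regularized Score Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Score Centering (RSC) trains a language model by repeatedly fitting a token-level surrogate with a Kullback--Leibler (KL) penalty toward the policy that generated the data.
\citet{bai2026rsc} proved that $K=O(\log(N/\epsilon))$ rounds bring the reward of one response within $\epsilon$ of best-of-$N$ sampling.
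Their guarantee fixes the KL coefficient at $\beta=2$ and uses $O((NHK^3+GK^2)\ell/\epsilon)$ responses, where $H$ is the response length, $G$ is the group size, and $\ell$ is a logarithmic covering number.
We prove that, for the same objective, $O((N+GK^2)\ell/\epsilon)$ responses suffice.
The leading term improves by a factor $HK^3$, and for a finite model class the bound does not depend on $H$ at all.
The result holds for every $\beta>0$, for every reward clipping interval, and with as few as one Monte Carlo sample per center.
For small $\beta$, the sample bound is multiplied by $e^{O(1/\beta)}$.
We complement it with two lower bounds. Exact empirical maximization of the RSC objective can require $e^{\Omega(1/\beta)}N\ell/\epsilon$ responses, and at a fixed coefficient no learner using the same grouped sampling improves on RSC by more than logarithmic factors.
\end{abstract}

\section{Introduction}
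Reinforcement learning for language models often fits a learner to responses from an earlier behavior policy. Correcting this mismatch with the likelihood ratio of a whole response is unreliable when responses are long, so practical objectives work one token at a time. Score centering (SC) subtracts the behavior mean of the weighted token score, which stops reward baselines from driving the update~\citep{marek2026}. Regularized Score Centering adds a token-level reverse KL penalty~\citep{bai2026rsc}. It can be used with unit reward weights or with truncated importance sampling (TIS).

The main theorems of \citet[Theorems~C.1 and~C.2]{bai2026rsc} show that this penalty makes the number of policy refreshes independent of the response length $H$. Their sample bound, however, is still linear in $H$. This raises the question of whether a token-level objective must pay for long responses with more data. The theorems also fix $\beta=2$, and their authors leave smaller coefficients open.

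To see the difficulty, consider a rare branch of the response tree on which a candidate policy is inaccurate at every position. The penalty on that branch has order $H$. The second moment of the sampled objective can therefore be $H$ times its mean, and a variance argument cannot remove the horizon. Yet the candidate loses at most one unit of reward on that branch. Estimating the full penalty is more than the reward guarantee requires.

This observation leads us to truncate the accumulated objective gap at one along each response. We show that the ordinary, untruncated RSC objective controls this truncated gap, and that the truncated gap controls reward. Neither step depends on $H$. A direct comparison with a geometrically growing sequence then accumulates the errors across rounds. It shows that the factor $N$ is only paid in early rounds, while success probabilities are still small. These steps replace the term $NHK^3$ in the response bound by $N$.

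The argument does not need a formula for the population optimizer or concavity of the surrogate. It therefore covers every positive coefficient and active reward clipping. We then show that the resulting dependence on $N$, $\epsilon$ and the class size cannot be improved, and that the dependence on $1/\beta$ must be exponential. Section~\ref{sec:analysis} explains the upper bound and Section~\ref{sec:limits} explains the lower bounds. Appendix~\ref{app:theory} contains the formal statements and complete proofs.

\section{Related Work}
\textbf{Score centering and reference refresh.}
SC is due to \citet{marek2026}, and \citet{yzhang2026} derives a related regression update with scores centered under the sampler. The closest result is that of \citet{bai2026rsc}, whose objective and policy neighborhood we keep. We also build on three parts of their analysis: the representation of a group by response pairs, backward induction with a function that fixes the two reward values, and a comparison policy that replaces a poorly fitted candidate. Their replacement acts on whole prompts in the unregularized analysis, whereas ours acts on single histories.

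Other objectives also have guarantees under reference refresh. \citet{bai2026proximal} obtain a response bound polynomial in the horizon for Proximal KL. \citet{zhang2026ggpo} obtain a final-policy bound for Gibbs-Gap Policy Optimization with a coefficient of order $H$. These two papers and RSC accumulate errors through the angular transfer lemma of \citet{bai2026proximal}, which Lemma~\ref{lem:accumulate} replaces. \citet{huang2026} treat whole responses as actions and bound gradient steps as well as samples for softmax linear policies. Our results concern samples and policy refreshes only.

\textbf{Fast rates and horizon-independent learning.}
KL curvature gives $1/\epsilon$ rates in contextual bandits~\citep{zhao2025}. Sample bounds without an explicit horizon are known for likelihood objectives, including fine-tuning on selected responses~\citep{huang2024} and behavior cloning~\citep{foster2024}. The latter work uses stopping times to avoid summing errors over a long trajectory, an idea we also use. Our concentration argument follows the exponential moment approach of \citet{zhang2006}. The RSC objective is not a likelihood, and its reward term is a product of two martingales. We control this product by the Bellman function method~\citep{burkholder1984}, which \citet{kovac2016} apply to $L^p$ bounds for martingale paraproducts.

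\section{Methodology}\label{sec:method}
\subsection{Background: Regularized Score Centering}
Prompts $x\sim\mathcal D$ come from a countable set. A response $Y=(a_1,\ldots,a_H)$ is a path in a finite deterministic token tree, with histories $h_t=(x,a_{<t})$ and reward $R(x,Y)\in\{0,1\}$. Short responses are padded, and all policies have full support. Write $J_x(\pi)=\E_\pi[R\mid x]$ and $J(\pi)=\E_xJ_x(\pi)$. The best of $N$ responses from the initial policy $\pi_0$ has expected reward
\[
 V_N(\pi_0)=\E_x\bigl[1-(1-J_x(\pi_0))^N\bigr]\le\E_x\min\{1,NJ_x(\pi_0)\}.
\]

In round $k=0,\ldots,K-1$, the behavior policy is $\mu=\pi_k$. Its value and advantage are $V(h)=\E_\mu[R\mid h]$ and $A(h,a)=V(ha)-V(h)$. A candidate $\pi$ has token ratios $\rho(h,a)=\pi(a\mid h)/\mu(a\mid h)$. It is \emph{feasible} if it belongs to
\[
 \Gamma_k=\{\pi:\ \rho(h,a)\in I\text{ for all }h,a\},\qquad I=[e^{-1/2},e^{1/2}].
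\]
For clipping bounds $0\le c_{\rm low}\le1\le c_{\rm high}\le\infty$, define
\[
 \chi(\rho)=\clip(\rho,c_{\rm low},c_{\rm high}),\qquad
 F(\rho)=\int_1^\rho\frac{\chi(y)}y\,dy,\qquad
 \varphi(\rho)=\rho\log\rho-\rho+1.
\]
Unit weights correspond to $c_{\rm low}=c_{\rm high}=1$. Cap-two TIS corresponds to $c_{\rm low}=0$ and $c_{\rm high}=2$. The penalty cap of two used by \citet{bai2026rsc} is inactive on $I$, so we omit it. For $\beta>0$, the population objective is $\E_\mu\sum_tw_{h_t}(\pi)$, where
\begin{equation}\label{eq:local}
 w_h(\pi)=\E_{a\sim\mu(\cdot\mid h)}\bigl[A(h,a)F(\rho(h,a))-\beta\varphi(\rho(h,a))\bigr].
\end{equation}
Let $w_h^*$ be the maximum of $w_h$ over feasible token distributions. Fix a \emph{target} $\pi_k^*\in\Gamma_k$ that attains this maximum at every history.

\subsection{The Empirical Objective and Fitting Conditions}
Round $k$ draws $m_k$ fresh independent prompts $x_j$ and $G\ge2$ independent responses $Y_{jg}$ from $\mu$ for each prompt. At each visited history it also draws $M\ge1$ auxiliary tokens $u_{t,i}\sim\mu(\cdot\mid h_t)$. Given that history, they are independent of each other and of all other draws. Put
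\[
 Z_\pi=\sum_{t=1}^H\Bigl[F(\rho(h_t,a_t))-\frac1M\sum_{i=1}^MF(\rho(h_t,u_{t,i}))\Bigr],\qquad
 B_\pi=\sum_{t=1}^H\varphi(\rho(h_t,a_t)).
\]
The case $M=\infty$ denotes exact conditional centers. With $\overline R_j$ the mean reward in group $j$, the empirical RSC objective is
\begin{equation}\label{eq:empirical}
 \hW_k(\pi)=\frac1{m_k}\sum_{j=1}^{m_k}\Bigl[\frac1{G-1}\sum_{g=1}^G(R_{jg}-\overline R_j)Z_\pi(Y_{jg})-\frac\beta G\sum_{g=1}^GB_\pi(Y_{jg})\Bigr].
\end{equation}
The solver returns $\pi_{k+1}$ from a model class $\Pi_k\subseteq\Gamma_k$. This class may depend on earlier rounds, but not on the fresh data. We consider two fitting conditions with tolerance $e_k\ge0$:
\begin{align}
 \hW_k(\pi_{k+1})&\ge\sup_{\pi\in\Gamma_k}\hW_k(\pi)-e_k,\tag{F}\label{eq:F}\\
 \hW_k(\pi_{k+1})&\ge\hW_k(\pi_k^*)-e_k.\tag{T}\label{eq:T}
\end{align}
Condition~\eqref{eq:F} is the one assumed by \citet{bai2026rsc}. Condition~\eqref{eq:T} is weaker. It holds with $e_k=0$ when the solver maximizes $\hW_k$ over a class containing the target. We allow it in the \emph{concave regime}, meaning that $\beta\ge2$ or that $\chi(\rho)=\rho$ on $I$. This regime includes cap-two TIS at every $\beta>0$, and both settings of the earlier theorems.

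\section{Analysis of the Sample Complexity}\label{sec:analysis}
\subsection{A Horizon-Free Reward Guarantee}
Let $\bb=\max\{1,\beta\}$. Theorem~\ref{thm:main} shows that RSC reaches $J(\pi_K)\ge V_N(\pi_0)-\epsilon$ with probability $1-\delta$ after $K=O(\bb\log(2N/\epsilon))$ rounds. The total number of responses is
\begin{equation}\label{eq:rate}
 O\!\left(\bb^5e^{8/\beta}\cdot\frac{N+G\log^2(2N/\epsilon)}{\epsilon}\cdot\ell\right).
\end{equation}
For finite classes of size at most $|\Pi|$, one can take $\ell=\log(K|\Pi|/\delta)$, and $H$ does not appear. In general, $|\Pi|$ is replaced by a covering number at a radius proportional to $1/H$. For bounded parametric classes with Lipschitz token log-probabilities, this radius costs only a factor $\log H$. Table~\ref{tab:compare} gives the comparison with the earlier theorems.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
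\toprule
&\multicolumn{2}{c}{\citet{bai2026rsc}}&This paper\\
&Theorem C.1&Theorem C.2&Theorem~\ref{thm:main}\\
\midrule
Reward weights&cap-two TIS&unit&any clipping interval\\
KL coefficient&$2$&$2$&any $\beta>0$\\
Auxiliary tokens&$M=\infty$&$M\ge1$&$M\ge1$\\
Class measured by $\ell$&$\Gamma_k$&$\Gamma_k$&$\Pi_k\subseteq\Gamma_k$\\
Fitting tolerance&$\epsilon/(NK^2)$&$\epsilon/(NK^2)$&$\epsilon/(N+K)$\\
Responses&$(NHK^3+GK^2)\ell/\epsilon$&$(NHK^3+GK^2)\ell/\epsilon$&$(N+GK^2)\ell/\epsilon$\\
\bottomrule
\end{tabular}
\caption{\textbf{Guarantees for the same RSC objective.} Rates are shown at fixed $\beta$, where $K=\Theta(\log(2N/\epsilon))$ in every column. Our absolute constants are larger than the earlier ones and are not optimized.}
\label{tab:compare}
\end{table}

\subsection{Why Long Responses Do Not Require More Data}
\textbf{The comparison policy.} We compare each candidate $\pi$ with a feasible policy $\nu_\pi$ whose local objective is at least as large at every history. Under~\eqref{eq:T}, this policy is the target. Under~\eqref{eq:F}, it replaces $\pi$ by the target only where $\pi$ attains less than $70\%$ of the best local gain. In both cases, the local gap $D_h=w_h(\nu_\pi)-w_h(\pi)$ controls the squared distance between the two token ratios (Lemma~\ref{lem:comparison}). The quantity that connects fitting to reward is the truncated gap
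\begin{equation}\label{eq:truncated}
 \mathcal T_\pi(x)=\E_\mu\Bigl[\min\Bigl\{1,\sum_{t=1}^HD_{h_t}\Bigr\}\Bigm|x\Bigr].
\end{equation}

\textbf{Inner fitting.} A candidate can be selected by mistake only if its sampled objective gap is too small. We therefore need only a lower tail bound. Rare responses with a very large gap inflate the variance, but they do not harm this tail. Lemma~\ref{lem:moment} bounds the relevant exponential moment directly by $\mathcal T_\pi$, with no dependence on $H$.

\textbf{Outer progress.} We follow a learner response until its accumulated gap exceeds one. Up to that time, the learner's reward gain pays for its KL divergence from the behavior policy. This divergence in turn pays for replacing learner histories by behavior histories. The result is a reward gain proportional to $J_x(\mu)(1-J_x(\mu))$, less a multiple of $\mathcal T_\pi(x)$ (Lemma~\ref{lem:transfer}). As success probabilities grow, the same fitting error does less harm, so the part of the sample size proportional to $N$ can decrease geometrically across rounds (Lemma~\ref{lem:accumulate}).

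\section{Identifying the Limits of Regularized Score Centering}\label{sec:limits}
\textbf{Weak regularization can require exponentially many responses.} When $\beta$ is small, the target concentrates on histories that have behavior probability $e^{-\Omega(1/\beta)}$. A candidate can agree with the target on all sampled histories and still fail on these unseen ones. After a refresh, successes are then too rare to support recovery. Theorem~\ref{thm:rsc-lower} turns this into a lower bound of order $e^{1/(240\beta)}N\log|\Pi|/\epsilon$ for classes that contain the target. At fixed $\beta$, it matches the leading term of~\eqref{eq:rate} up to a constant. The theorem breaks ties between empirical maximizers unfavorably, as both fitting conditions allow. It makes no claim about the implicit bias of a particular optimizer.

\textbf{A different objective can improve the rate only by logarithmic factors.} Suppose the reward belongs to a known finite class $\mathcal R$. Let $\Pi_k$ contain the target associated with each member of $\mathcal R$. Then $|\Pi_k|\le|\mathcal R|$, and RSC with $\beta=2$ attains~\eqref{eq:rate} with $\ell=\log(K|\mathcal R|/\delta)$. Theorem~\ref{thm:minimax} shows that every learner with a budget of $G$ responses per sampled prompt needs $\Omega((N+G)\log|\mathcal R|/(\epsilon\log N))$ responses in the worst case.

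\section{Conclusion and Future Work}
Token-level KL regularization removes the explicit horizon factor from the sample complexity of score centering, as well as from its number of refreshes. The guarantee covers all positive coefficients, and its leading term is sharp at each fixed coefficient in the concave regime.

Like the earlier theorems, ours assumes a token ratio constraint, binary rewards, and an accurate fit in every round. It does not bound optimizer steps. The exponents $8/\beta$ and $1/(240\beta)$ have the same order, but we do not determine the best constant. It also remains open whether the factor $\log^2(2N/\epsilon)$ multiplying $G$ is necessary.

\appendix
\numberwithin{equation}{section}
\section{Convergence and lower bounds for every KL coefficient}\label{app:theory}
Section~\ref{app:setup} states the results. Section~\ref{app:outer} converts truncated gaps into reward, and Section~\ref{app:inner} bounds these gaps from data and completes the upper bound. Section~\ref{app:lower} proves the lower bounds.

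\subsection{Setup and main results}\label{app:setup}
We use the setting of Section~\ref{sec:method}. Let $d_\infty(\pi,\pi')=\sup_{h,a}|\log\pi(a\mid h)-\log\pi'(a\mid h)|$. Let $\mathcal N(v)$ be a finite deterministic bound, valid in every round, on the number of policies in $\Gamma_k$ needed to cover $\Pi_k$ within distance $v$. The total response count is $n=G\sum_{k<K}m_k$.

\begin{theorem}[Horizon-free sample complexity of RSC]\label{thm:main}
There is an absolute constant $C$ with the following property. Fix any $\beta>0$, any clipping bounds, $G\ge2$, $M\in\mathbb N\cup\{\infty\}$, $N\ge1$, and $\epsilon,\delta\in(0,1)$. Set
\[
 C_\beta=C\bb^3e^{8/\beta},\qquad
 K=\Bigl\lceil420\bb\log\frac{2N}\epsilon\Bigr\rceil,\qquad
 v=\frac{\epsilon}{C_\beta H(N+K)},\qquad
 \ell=\log\frac{K\mathcal N(v)}\delta.
\]
Suppose the fitted policies satisfy~\eqref{eq:F}, or satisfy~\eqref{eq:T} in the concave regime, and that for every $k<K$,
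\begin{equation}\label{eq:schedule}
 e_k\le\frac{\epsilon}{C_\beta(N+K)},\qquad
 m_k\ge C_\beta\Bigl(K+\frac NG\,e^{-k/(600\bb)}\Bigr)\frac\ell\epsilon.
\end{equation}
Then, with probability at least $1-\delta$,
\[
 V_N(\pi_0)-J(\pi_K)\le\E_x\min\{1,NJ_x(\pi_0)\}-J(\pi_K)\le\epsilon.
\]
The smallest integers $m_k$ satisfying~\eqref{eq:schedule} give the response bound~\eqref{eq:rate}.
\end{theorem}

\begin{theorem}[Lower bound for empirical RSC maximizers]\label{thm:rsc-lower}
Fix $\beta>0$, any clipping bounds, integers $N\ge40$ and $d\ge1$, and $0<\epsilon\le1/40$. There is an instance with $H\le2+1/(2\beta)$, a rule for forming classes with $\pi_k^*\in\Pi_k\subseteq\Gamma_k$ and $|\Pi_k|\le2^d$, and a rule for selecting an exact maximizer of $\hW_k$ over $\Pi_k$, such that the following holds. For all fixed $K\ge1$, $G$, $M$ and $(m_k)$ with
\[
 n\le\frac{e^{1/(240\beta)}Nd}{20000\,\epsilon},
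\]
we have $V_N(\pi_0)-J(\pi_K)>\epsilon$ with probability at least $4/5$.
\end{theorem}

\begin{theorem}[Lower bound for all learners with grouped sampling]\label{thm:minimax}
Let $N,d,\epsilon$ be as in Theorem~\ref{thm:rsc-lower}. There are $\mathcal D$, $\pi_0$ and a reward class $\mathcal R$ with $H=1$ and $|\mathcal R|=N^d$ such that the following holds. Suppose a learner knows these objects, receives $m$ independent prompts, and observes the rewards of at most $G$ adaptively chosen responses per prompt draw. If $mG\le d\max\{N,G\}/(400\epsilon)$, then for some $R\in\mathcal R$ its output $\widehat\pi$ satisfies $V_N(\pi_0)-J(\widehat\pi)>\epsilon$ with probability at least $3/4$.
\end{theorem}

\paragraph{Constants and elementary bounds.}
The proof of Theorem~\ref{thm:main} uses
\begin{equation}\label{eq:constants}
 \gamma=\frac1{60\bb},\qquad \Lambda=3e^{7/\beta},\qquad
 \lambda=10^{-7}\min\{\beta,1/\beta\},\qquad f(s)=s+\gamma s(1-s).
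\end{equation}
The function $f$ is increasing on $[0,1]$ and fixes $0$ and $1$. Since $\chi(\rho)$ lies between $1$ and $\rho$, the following bounds hold on $I$:
\begin{gather}
 e^{-1/2}\le\chi\le e^{1/2},\qquad 0<F'\le e^{1/2},\qquad
 \log\rho\le F(\rho)\le\rho-1,\qquad |F|\le0.65,\label{eq:Fbounds}\\
 |\varphi'|\le\tfrac12,\qquad \tfrac14(\rho-1)^2\le\varphi(\rho)\le0.18,\label{eq:phibounds}\\
 0\le\rho-1-F(\rho)\le\rho-1-\log\rho\le\min\{0.15,\ e^{1/2}\varphi(\rho)\}.\label{eq:remainder}
\end{gather}
The lower bound on $\varphi$ follows from $\varphi''=1/\rho\ge1/2$. For the last comparison, both functions and their derivatives vanish at one, and $1/\rho^2\le e^{1/2}/\rho$. The numerical upper bounds follow by evaluating at the endpoints.

\subsection{Outer-loop reward improvement}\label{app:outer}
\subsubsection{Local gain and the comparison policy}
Fix a round and a history $h$. In this subsection, $\E$ averages over $a\sim\mu(\cdot\mid h)$, so $\E A=0$, $|A|\le1$ and $\E\rho=1$. Write $\kl_h(\pi)=\E\varphi(\rho)$ for the conditional KL divergence from $\pi$ to $\mu$. Put $A_-=\max\{-A,0\}$ and $\Phi(A)=\min\{|A|,A^2/\beta\}$.

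\begin{lemma}[Attainable local gain]\label{lem:gain}
At every history,
\[
 w_h^*\ge\frac{\E\Phi(A)}{10}\ge\frac{\E A^2}{10\bb},\qquad
 w_h^*\ge0.39\,\E(A_--0.4\beta)_+.
\]
\end{lemma}
\begin{proof}
Suppose a function $z$ of the token takes values in an interval of length $1/2$. With $\zeta=\E e^z$, the ratio $\rho=e^z/\zeta$ is feasible. The identity $\E\varphi(e^z)=\zeta\E\varphi(\rho)+\varphi(\zeta)$ gives
\begin{equation}\label{eq:normalize}
 \E\varphi(\rho)\le\E\varphi(e^z)/\zeta.
\end{equation}

\textbf{Step 1: tilt by the clipped advantage.}
Take $z=\frac14\clip(A/\beta,-1,1)$. Then $Az=\Phi(A)/4$, $\beta z^2\le\Phi(A)/16$ and $|\log\zeta|\le1/4$. On $|y|\le1/4$, the derivative of $F(e^y/\zeta)$ is $\chi(e^y/\zeta)\ge e^{-1/2}$. Since $A$ and $z$ have the same sign,
\[
 \E AF(\rho)=\E A[F(\rho)-F(1/\zeta)]\ge\tfrac14e^{-1/2}\E\Phi(A).
\]
Also $\varphi(e^z)=\int_0^zye^y\,dy\le e^{1/4}z^2/2$, so~\eqref{eq:normalize} gives $\beta\E\varphi(\rho)\le e^{1/2}\E\Phi(A)/32$. The first claim follows from $e^{-1/2}/4-e^{1/2}/32\ge1/10$ and $\Phi(A)\ge A^2/\bb$.

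\textbf{Step 2: suppress large negative advantages.}
Let $E=\{A<-0.4\beta\}$ and $z=-\frac12\mathbf 1_E$, so $e^{-1/2}\le\zeta\le1$. For $y\le1/\zeta$ we have $\chi(y)\ge\min\{1,y\}\ge\zeta y$. Hence $F(1/\zeta)-F(e^{-1/2}/\zeta)\ge1-e^{-1/2}\ge0.39$, and $\E A=0$ gives $\E AF(\rho)\ge0.39\,\E[A_-\mathbf 1_E]$. By~\eqref{eq:normalize},
\[
 \E\varphi(\rho)\le e^{1/2}\varphi(e^{-1/2})\,\E\mathbf 1_E\le0.15\,\E\mathbf 1_E.
\]
The second claim follows because $0.15\le0.39\cdot0.4$.
\end{proof}

For a feasible $\pi$, define $\nu_\pi$ as follows. When using~\eqref{eq:T} in the concave regime, set $\nu_\pi=\pi_k^*$. When using~\eqref{eq:F}, set
\[
 \nu_\pi(\cdot\mid h)=\begin{cases}
 \pi_k^*(\cdot\mid h),&w_h(\pi)<0.7w_h^*,\\
 \pi(\cdot\mid h),&\text{otherwise}.
 \end{cases}
\]
In both cases $\nu_\pi$ is feasible and does not depend on the fresh data. Write $\rho^\nu$ for its token ratio and $D_h=w_h(\nu_\pi)-w_h(\pi)\ge0$. The next lemma gives the only two properties of this construction that we need.

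\begin{lemma}[The local gap controls progress and distance]\label{lem:comparison}
For every feasible $\pi$ and every history,
\begin{align}
 \E[\rho A]&\ge\frac\beta3\kl_h(\pi)+\frac{0.03}{\bb}\E A^2-D_h,\label{eq:local-progress}\\
 \beta\,\E(\rho^\nu-\rho)^2&\le6400D_h.\label{eq:local-distance}
\end{align}
\end{lemma}
\begin{proof}
\textbf{Step 1: progress.}
Put $g=\rho-1-F(\rho)\ge0$. Equation~\eqref{eq:remainder} and Lemma~\ref{lem:gain} give
\[
 \E[A_-g]\le0.4\beta e^{1/2}\kl_h(\pi)+0.15\,\E(A_--0.4\beta)_+
 \le\tfrac23\beta\kl_h(\pi)+0.4w_h^*.
\]
Since $\E[\rho A]=w_h(\pi)+\beta\kl_h(\pi)+\E[Ag]$ and $w_h(\pi)+D_h\ge0.7w_h^*$, we obtain
\[
 \E[\rho A]\ge\tfrac13\beta\kl_h(\pi)+0.3w_h^*-D_h.
\]
The first bound of Lemma~\ref{lem:gain} proves~\eqref{eq:local-progress}.

\textbf{Step 2: distance under~\eqref{eq:T}.}
The function $\beta\varphi(y)-AF(y)$ has a Lipschitz derivative on $I$. Its second derivative is $\beta/y-AF''(y)$, except at the clipping bounds. If clipping is inactive, then $F''=0$. In general $|F''(y)|\le\chi(y)/y^2\le e^{1/2}/y$, and $(\beta-e^{1/2})e^{-1/2}\ge\beta/10$ when $\beta\ge2$. Thus the function is $\beta/10$-strongly convex throughout the concave regime. Feasible ratio vectors form a convex set, so optimality of the target gives $D_h\ge(\beta/20)\E(\rho^\nu-\rho)^2$.

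\textbf{Step 3: distance under~\eqref{eq:F}.}
Only histories with $w_h(\pi)<0.7w_h^*$ need attention. There, $D_h=w_h^*-w_h(\pi)\ge0.3w_h^*$. Let $y\in I$. If $|A|\ge\beta$, then $|AF(y)|\le\Phi(A)$. If $|A|<\beta$, then
\[
 |AF(y)|\le e^{1/2}|A||y-1|\le\frac{2eA^2}\beta+\frac\beta8(y-1)^2\le6\Phi(A)+\frac\beta2\varphi(y).
\]
By Lemma~\ref{lem:gain}, every feasible $\pi'$ therefore satisfies $w_h(\pi')\le60w_h^*-\frac\beta2\kl_h(\pi')$. Applying this to $\pi_k^*$ and to $\pi$ gives $\beta\kl_h(\pi_k^*)\le118w_h^*$ and $\beta\kl_h(\pi)\le118w_h^*+2D_h$. By~\eqref{eq:phibounds},
\[
 \beta\,\E(\rho^\nu-\rho)^2\le8\beta\bigl[\kl_h(\pi_k^*)+\kl_h(\pi)\bigr]\le8(236w_h^*+2D_h)\le6400D_h.\qedhere
\]
\end{proof}

\subsubsection{Reward transfer through a stopped response}
The local progress bound must be summed along learner histories, whereas $\mathcal T_\pi$ in~\eqref{eq:truncated} uses behavior histories. The KL term in~\eqref{eq:local-progress} pays for this change.

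\begin{lemma}[The truncated gap controls reward]\label{lem:transfer}
For every feasible $\pi$ and every prompt,
\[
 J_x(\pi)\ge f(J_x(\mu))-\Lambda\,\mathcal T_\pi(x).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: one token.}
The function $f$ is quadratic, with $1-\gamma\le f'\le1+\gamma$ on $[0,1]$. Using $\rho\le e^{1/2}$, Equation~\eqref{eq:local-progress} and $0.03(1-\gamma)/\bb\ge\gamma e^{1/2}$, we get
\begin{align}
 \E_{a\sim\pi(\cdot\mid h)}f(V(ha))-f(V(h))
 &=f'(V(h))\,\E[\rho A]-\gamma\,\E[\rho A^2]\nonumber\\
 &\ge0.3\beta\kl_h(\pi)-1.1D_h.\label{eq:drift}
\end{align}

\textbf{Step 2: stop the response.}
Fix $x$. Let $\tau$ be the first $t\le H$ with $\sum_{i\le t}D_{h_i}>1$, and put $\tau=H+1$ if there is none. The event $\{\tau\le t\}$ is determined by $h_t$. Let $T=\min\{1,\sum_{t\le H}D_{h_t}\}$. It equals one when $\tau\le H$, so it is a function of the stopped history $h_\tau$. Moreover,
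\[
 \sum_{t<\tau}D_{h_t}\le T,\qquad R\ge f(V(h_\tau))-T.
\]
The second inequality uses $f\le1$ when $\tau\le H$, and $f(V(h_{H+1}))=f(R)=R$ otherwise. Let $P_\pi$ and $P_\mu$ be the laws of $h_\tau$ under the two policies. The chain rule gives $\KL(P_\pi\|P_\mu)=\E_\pi\sum_{t<\tau}\kl_{h_t}(\pi)$. Summing~\eqref{eq:drift} over $t<\tau$ yields
\[
 J_x(\pi)\ge f(J_x(\mu))+0.3\beta\KL(P_\pi\|P_\mu)-2.1\,\E_\pi T.
\]

\textbf{Step 3: return to behavior histories.}
The Gibbs variational inequality states that $\E_Pg\le\KL(P\|P')+\log\E_{P'}e^g$. Apply it with $g=7T/\beta$, and use convexity of the exponential on $T\in[0,1]$:
\[
 2.1\,\E_\pi T\le0.3\beta\KL(P_\pi\|P_\mu)+0.3\beta(e^{7/\beta}-1)\,\E_\mu T.
\]
Finally, $\E_\mu T=\mathcal T_\pi(x)$ and $0.3\beta(e^{7/\beta}-1)\le2.1e^{7/\beta}\le\Lambda$.
\end{proof}

\subsubsection{Accumulating errors across rounds}
The following deterministic lemma is applied separately at each prompt. Its weights sum to $O((N+K)/\gamma^2)$. The corresponding weights in the angular transfer argument sum to order $NK^2$.

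\begin{lemma}[Geometrically weighted transfer]\label{lem:accumulate}
Let $s_0,\ldots,s_K\in[0,1]$ and $K\ge(7/\gamma)\log(2N/\epsilon)$. Put
\[
 \Delta_k=[f(s_k)-s_{k+1}]_+,\qquad \kappa_k=\frac8\gamma\bigl(1+Ne^{-\gamma k/5}\bigr).
\]
Then
\[
 \min\{1,Ns_0\}-s_K\le\frac\epsilon2+\sum_{k<K}\min\{1,\kappa_k\Delta_k\}.
\]
\end{lemma}
\begin{proof}
Write $b=\min\{1,Ns_0\}$. We may assume $b>\epsilon/2$, so $s_0>\epsilon/(2N)$. Define $\underline s_k=\min\{1/2,s_0e^{\gamma k/5}\}$, which satisfies
\[
 b/\underline s_k\le\max\{2,Ne^{-\gamma k/5}\}\le\gamma\kappa_k/4.
\]
If $\Delta_k>\gamma\underline s_k/4$ in some round, then $\min\{1,\kappa_k\Delta_k\}\ge b$ and the claim holds.

Otherwise $s_k\ge\underline s_k$ for all $k\le K$. Indeed, this holds at $k=0$, and monotonicity of $f$ gives
\[
 s_{k+1}\ge f(\underline s_k)-\gamma\underline s_k/4\ge(1+\gamma/4)\underline s_k\ge\underline s_{k+1},
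\]
since $1+\gamma/4\ge e^{\gamma/5}$. Thus $s_k\ge1/2$ for $k\ge K_1=\lceil(5/\gamma)\log(N/\epsilon)\rceil$. In these rounds,
\[
 1-s_{k+1}\le(1-\gamma/2)(1-s_k)+\Delta_k.
\]
We have $K-K_1\ge(2/\gamma)\log(1/\epsilon)$, so iteration gives $1-s_K\le\epsilon/2+\sum_k\Delta_k$. The claim follows from $b\le1$ and $\Delta_k\le\min\{1,\kappa_k\Delta_k\}$.
\end{proof}

\subsection{Inner fitting and statistical accuracy}\label{app:inner}
\subsubsection{An exponential inequality for a martingale product}
The reward term of~\eqref{eq:empirical} multiplies a terminal reward by a sum over all positions. The next lemma controls such a product without reference to the number of positions. For martingales $U$ and $Z$, write
\[
 \langle U,Z\rangle_t=\sum_{i\le t}\E[(U_i-U_{i-1})(Z_i-Z_{i-1})\mid\mathcal F_{i-1}],\qquad
 \langle Z\rangle_t=\langle Z,Z\rangle_t.
\]

\begin{lemma}[Product with a bounded martingale]\label{lem:product}
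Let $U$ and $Z$ be martingales in a common filtration, with $|U_t|\le1$, $Z_0=0$ and $|Z_t-Z_{t-1}|\le1$. Then
\[
 \E\exp\bigl(U_HZ_H-\langle U,Z\rangle_H-30\langle Z\rangle_H\bigr)\le1.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: a majorant.}
For $|u|\le1$, define
\[
 \Psi(u,z)=1+u\sinh z+(3-u^2)(\cosh z-1).
\]
Then $\Psi(u,0)=1$, and convexity in $u$ gives $e^{uz}\le\cosh z+u\sinh z\le\Psi(u,z)$. Abbreviate $c=\cosh z$ and $s=\sinh z$, so $s^2=(c-1)(c+1)$. The inequalities $1+|s|\le\sqrt2c$ and $c-1\le|s|$ imply
\begin{equation}\label{eq:psi}
 \Psi\ge2c-1-|s|\ge(2-\sqrt2)c,\qquad |c-\Psi|\le|s|+2(c-1)\le3|s|.
\end{equation}
Also $\partial_z\Psi=uc+(3-u^2)s$ and $\partial_z^2\Psi\le(|u|+3-u^2)c\le3.25c$.

\textbf{Step 2: one martingale increment.}
Condition on $\mathcal F_{t-1}$. Let the current state be $(u,z)$ and the increment be $(\alpha,\xi)$. Both increments have mean zero; write $\sigma_\alpha^2$ and $\sigma_\xi^2$ for their variances. Since $\cosh(z+y)\le e\cosh z$ for $|y|\le1$, Taylor's theorem in the second variable gives
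\[
 \Psi(u+\alpha,z+\xi)\le\Psi(u+\alpha,z)+\xi\,\partial_z\Psi(u+\alpha,z)+4.5c\,\xi^2.
\]
The first term on the right has mean $\Psi(u,z)-(c-1)\sigma_\alpha^2$. Using $|(u+\alpha)^2-u^2|\le2|\alpha|$, the second has mean
\[
 c\,\E[\alpha\xi]-s\,\E\bigl[\xi((u+\alpha)^2-u^2)\bigr]\le c\,\E[\alpha\xi]+2|s|\sigma_\alpha\sigma_\xi.
\]
Together with~\eqref{eq:psi}, these bounds give
\begin{align*}
 \E\Psi(u+\alpha,z+\xi)-\Psi(u,z)\bigl(1+\E[\alpha\xi]\bigr)
 &\le-(c-1)\sigma_\alpha^2+5|s|\sigma_\alpha\sigma_\xi+4.5c\,\sigma_\xi^2\\
 &\le\bigl[\tfrac{25}4(c+1)+4.5c\bigr]\sigma_\xi^2\\
 &\le17c\,\sigma_\xi^2\le30\Psi(u,z)\sigma_\xi^2.
\end{align*}
The second inequality is the arithmetic--geometric mean inequality with $s^2=(c-1)(c+1)$. Since $1+y\le e^y$, the process $\Psi(U_t,Z_t)\exp(-\langle U,Z\rangle_t-30\langle Z\rangle_t)$ is a supermartingale starting at one. The bound $e^{uz}\le\Psi(u,z)$ completes the proof.
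\end{proof}

\subsubsection{Exponential moments of the sampled gap}
Fix a round, a feasible $\pi$ and a prompt. For a response with its auxiliary tokens, put $Z=Z_{\nu_\pi}-Z_\pi$ and $B=B_{\nu_\pi}-B_\pi$. For two independent responses, define
\[
 \mathcal H=\tfrac12(R-R')(Z-Z')-\tfrac\beta2(B+B').
\]
The contribution of one group to $\hW_k(\nu_\pi)-\hW_k(\pi)$ is the average of $\mathcal H$ over all pairs of distinct responses in that group.

\begin{lemma}[Horizon-free lower tail]\label{lem:moment}
With $\lambda$ as in~\eqref{eq:constants}, $\E[e^{-\lambda\mathcal H}\mid x]\le1-\lambda\mathcal T_\pi(x)/6$.
\end{lemma}
\begin{proof}
For $r\in\{0,1\}$, let $X_r=(R-r)Z-\beta B$, and define $X_r'$ for the second response. Then $\mathcal H=(X_{R'}+X'_R)/2$. By convexity, symmetry and independence of the responses, it suffices to prove the bound for $X_r$ with $r$ fixed.

\textbf{Step 1: martingale decomposition.}
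Let $\mathcal F_t$ contain the generated and auxiliary tokens at the first $t$ positions, and write $\E_{t-1}$ for expectation given $\mathcal F_{t-1}$. The process $U_t=V(h_{t+1})-r$ is a martingale in $[-1,1]$. Its increments are $A_t=A(h_t,a_t)$, and $U_H=R-r$. Write $Z=\sum_t\xi_t$ and $B=\sum_tb_t$ for the sums over positions, and put $\mathcal V_t=\E_{t-1}(\rho^\nu(h_t,a_t)-\rho(h_t,a_t))^2$. By~\eqref{eq:Fbounds} and~\eqref{eq:phibounds},
\begin{gather*}
 \E_{t-1}\xi_t=0,\qquad |\xi_t|\le3,\qquad
 \E_{t-1}\xi_t^2\le(1+1/M)e\,\mathcal V_t\le6\mathcal V_t,\\
 |b_t-\E_{t-1}b_t|\le1,\qquad \E_{t-1}b_t^2\le\mathcal V_t/4.
\end{gather*}
The auxiliary tokens are conditionally independent of $A_t$, which has mean zero. Hence~\eqref{eq:local} gives $\E_{t-1}[A_t\xi_t]-\beta\E_{t-1}b_t=D_{h_t}$. With $S=\sum_tD_{h_t}$ and $\widetilde B=\sum_t(b_t-\E_{t-1}b_t)$, it follows that
\[
 X_r=S+\bigl(U_HZ-\langle U,Z\rangle\bigr)-\beta\widetilde B,
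\]
where all brackets are evaluated at time $H$.

\textbf{Step 2: exponential moments.}
Write $-3\lambda X_r=I_1+I_2+I_3$, with
\begin{align*}
 I_1&=-3\lambda\bigl(U_HZ-\langle U,Z\rangle\bigr)-270\lambda^2\langle Z\rangle,\\
 I_2&=3\lambda\beta\widetilde B-9\lambda^2\beta^2\langle\widetilde B\rangle,\\
 I_3&=-3\lambda S+270\lambda^2\langle Z\rangle+9\lambda^2\beta^2\langle\widetilde B\rangle.
\end{align*}
Lemma~\ref{lem:product}, applied to $U$ and $-3\lambda Z$, gives $\E e^{I_1}\le1$. The martingale $3\lambda\beta\widetilde B$ has increments bounded by one. Applying $e^y\le1+y+y^2$ for $|y|\le1$ at each position gives $\E e^{I_2}\le1$. Finally,~\eqref{eq:local-distance} implies $\sum_t\mathcal V_t\le6400S/\beta$ on every response, so
\[
 I_3\le-3\lambda S+6400\lambda^2\Bigl(\frac{1620}\beta+\frac{9\beta}4\Bigr)S\le-\lambda S.
\]
Convexity of the exponential now yields
\[
 \E e^{-\lambda X_r}\le\tfrac13\bigl(\E e^{I_1}+\E e^{I_2}+\E e^{I_3}\bigr)
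 \le\tfrac23+\tfrac13\E e^{-\lambda S}\le1-\tfrac\lambda6\E\min\{1,S\}.
\]
The last step uses $e^{-y}\le1-\frac12\min\{1,y\}$ for $y\ge0$, and $\lambda\le1$.
\end{proof}

\subsubsection{A uniform fitting certificate}
We next apply the moment bound to the fitted policy. Write $s_k(x)=J_x(\pi_k)$ and $\Delta_k(x)=[f(s_k(x))-s_{k+1}(x)]_+$.

\begin{lemma}[Empirical fitting controls reward shortfalls]\label{lem:certificate}
Assume~\eqref{eq:F}, or~\eqref{eq:T} in the concave regime. Fix $\kappa,v>0$ and put $\ell=\log(K\mathcal N(v)/\delta)$. Conditional on earlier rounds, with probability at least $1-\delta/K$,
\begin{equation}\label{eq:certificate}
 \E_x\min\{1,\kappa\Delta_k(x)\}
 \le12\Lambda\kappa e_k+61\bb\Lambda\kappa Hv+\frac{2\ell}{m_k}+\frac{36\Lambda\kappa\ell}{\lambda Gm_k}.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: one group.}
Fix a feasible $\pi$. Let $\widehat D(\pi)=\hW_k(\nu_\pi)-\hW_k(\pi)=m_k^{-1}\sum_j\widehat D_j$, where $\widehat D_j$ is the contribution of group $j$. Put $L_0=\lfloor G/2\rfloor\ge G/3$. As in \citet{hoeffding1963}, $L_0\widehat D_j$ is an average, over permutations of the group, of sums of $L_0$ conditionally independent copies of $\mathcal H$. Jensen's inequality and Lemma~\ref{lem:moment} give
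\[
 \E[e^{-\lambda L\widehat D_j}\mid x_j]\le e^{-\lambda L\mathcal T_\pi(x_j)/6}
\]
for $L=L_0$. Concavity of $y\mapsto y^{L/L_0}$ extends this to every real $L\in(0,L_0]$.

\textbf{Step 2: independent prompts.}
Choose $L=\min\{L_0,6\Lambda\kappa/\lambda\}$ and let $P=\E_x\min\{1,\lambda L\mathcal T_\pi(x)/6\}$. Averaging over the prompt gives $\E e^{-\lambda L\widehat D_j}\le1-P/2\le e^{-P/2}$. By independence and Markov's inequality, with probability at least $1-e^{-\ell}$,
\[
 P\le2\lambda L\widehat D(\pi)+2\ell/m_k.
\]
The factor $6\Lambda\kappa/(\lambda L)$ lies between $1$ and $1+18\Lambda\kappa/(\lambda G)$. Multiplying by it yields
\begin{equation}\label{eq:fixed}
 \E_x\min\{1,\Lambda\kappa\mathcal T_\pi(x)\}
 \le12\Lambda\kappa\widehat D(\pi)+\frac{2\ell}{m_k}\Bigl(1+\frac{18\Lambda\kappa}{\lambda G}\Bigr).
\end{equation}

\textbf{Step 3: the fitted policy.}
By a union bound,~\eqref{eq:fixed} holds at all centers of a radius-$v$ cover of $\Pi_k$ with probability at least $1-\delta/K$. Let $\pi$ be a center within distance $v$ of $\pi_{k+1}$.

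As functions of $\log\rho$, $F$ is $e^{1/2}$-Lipschitz and $\varphi$ is $1$-Lipschitz on $I$. Also $\sum_g|R_{jg}-\overline R_j|\le G/2\le G-1$. Thus $\hW_k$ is Lipschitz in $d_\infty$ with constant $(2e^{1/2}+\beta)H\le5\bb H$. Either fitting condition gives $\hW_k(\nu_\pi)\le\hW_k(\pi_{k+1})+e_k$, and hence
\[
 \widehat D(\pi)\le e_k+5\bb Hv.
\]
Every response satisfies $\pi_{k+1}(Y\mid x)\ge e^{-Hv}\pi(Y\mid x)$, so $s_{k+1}(x)\ge J_x(\pi)-Hv$. Lemma~\ref{lem:transfer} then gives $\Delta_k(x)\le\Lambda\mathcal T_\pi(x)+Hv$. Substituting these two bounds into~\eqref{eq:fixed} proves~\eqref{eq:certificate}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Choose $C$ so that $C_\beta\ge14000\Lambda/(\gamma^2\lambda)$ for all $\beta>0$. Since $\max\{\beta,1/\beta\}\le\bb e^{1/\beta}$, the value $C=2\cdot10^{15}$ suffices. Apply Lemma~\ref{lem:certificate} in round $k$ with the weight $\kappa_k$ of Lemma~\ref{lem:accumulate}. All $K$ certificates hold together with probability at least $1-\delta$.

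We use $\sum_{k\ge0}e^{-yk}\le1+1/y$ for $y>0$, and note that $1/(600\bb)=\gamma/10$. These facts give
\[
 \sum_{k<K}\kappa_k\le\frac{48(N+K)}{\gamma^2},\qquad
 \sum_{k<K}\frac{\kappa_k}{GK+Ne^{-\gamma k/10}}
 \le\frac8\gamma\sum_{k<K}\Bigl(\frac1K+e^{-\gamma k/10}\Bigr)\le\frac{96}{\gamma^2}.
\]
Summing~\eqref{eq:certificate} under~\eqref{eq:schedule}, and using $1\le\bb\le1/\lambda$, we obtain
\[
 \sum_{k<K}\E_x\min\{1,\kappa_k\Delta_k(x)\}
 \le\frac\epsilon{C_\beta}\Bigl(\frac{576\Lambda}{\gamma^2}+\frac{2928\bb\Lambda}{\gamma^2}+2+\frac{3456\Lambda}{\gamma^2\lambda}\Bigr)
 \le\frac{7000\Lambda\epsilon}{\gamma^2\lambda C_\beta}\le\frac\epsilon2.
\]
The stated $K$ is at least $(7/\gamma)\log(2N/\epsilon)$. Applying Lemma~\ref{lem:accumulate} at each prompt and averaging proves the reward guarantee. For the smallest admissible sample sizes,
\[
 n\le GK+C_\beta\Bigl(GK^2+\frac{11N}\gamma\Bigr)\frac\ell\epsilon,
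\]
which gives~\eqref{eq:rate}.
\end{proof}

\subsection{Lower bounds}\label{app:lower}
Both constructions place probability $p=40\epsilon/d$ on each of $d$ prompts $x_1,\ldots,x_d$. The remaining mass goes to a prompt whose reward is always zero. This use of rare inputs goes back to \citet{ehrenfeucht1989}. We also use the inequality of \citet{hoeffding1963}: the average of $q$ independent bits exceeds its mean by at least $y>0$ with probability at most $e^{-2qy^2}$, and the same bound holds for the lower tail.

\subsubsection{Proof of Theorem~\ref{thm:rsc-lower}}
\begin{proof}
Put $q=\lfloor1/(4\beta)\rfloor$ and $\eta=4e^{-q/60}/N\le1/10$.

\textbf{Step 1: the response tree.}
At each $x_i$, the first token opens a gate with probability $1/N$ under $\pi_0$. A closed gate gives reward zero. If $q=0$, an open gate gives reward one. If $q\ge1$, an open gate is followed by two blocks of $q$ fair bits and then a uniform index in $\{1,\ldots,q\}$. The reward is one exactly when the indexed bit of the first block is one and the second block contains at least $0.4q$ ones. The latter event has probability $p_2\ge1/2$ by symmetry. In both cases $J_{x_i}(\pi_0)\ge1/(4N)$, so the best-of-$N$ reward at $x_i$ is at least $1-e^{-1/4}>1/5$.

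\textbf{Step 2: the target moves to rare histories.}
Suppose $q\ge1$. In the first block, the bits one and zero have advantages $\alpha$ and $-\alpha$, where $\alpha=p_2/(2q)\ge\beta$. Feasible ratios are $1+y$ and $1-y$, with $|y|\le1-e^{-1/2}$. Twice the derivative of the local objective in $y$ is
\[
 \alpha\bigl[F'(1+y)+F'(1-y)\bigr]-\beta\log\frac{1+y}{1-y}\ge\alpha-0.84\beta>0,
\]
because $F'\ge1$ at arguments at most one. The target $\pi_0^*$ therefore makes each first-block bit equal to one with probability $1-e^{-1/2}/2>0.696$.

Let $\mathcal E$ be the event that the gate opens and the first block contains at least $0.6q$ ones. Its probability under $\pi_0$ is at most $e^{-q/50}/N\le\eta$. Under the target and given an open gate, $\mathcal E$ fails with probability at most $e^{-2q(0.096)^2}\le e^{-q/60}$.

Define $\bar\pi$ to agree with $\pi_0^*$, except in the second block after $\mathcal E$ has occurred. There, it makes each bit equal to one with probability $e^{-1/2}/2<0.304$. This policy is feasible, and on $\mathcal E$ it passes the second block with probability at most $e^{-q/60}$. Its gate opens with probability at most $e^{1/2}/N$. Hence
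\[
 J_{x_i}(\bar\pi)\le2e^{1/2}e^{-q/60}/N\le\eta.
\]
If $q=0$, let $\mathcal E$ be the open gate and take $\bar\pi=\pi_0$. The bounds $\pi_0(\mathcal E\mid x_i)\le\eta$ and $J_{x_i}(\bar\pi)\le\eta$ still hold.

\textbf{Step 3: the classes and the maximizer.}
A member of $\Pi_0$ chooses between $\pi_0^*$ and $\bar\pi$ separately at each $x_i$. For $k\ge1$, a member of $\Pi_k$ chooses between $\pi_k^*$ and $\pi_k$ separately at each $x_i$. All members use the target at the remaining prompt. The empirical objective is a sum over prompts. We therefore obtain an exact maximizer by taking the better option at each $x_i$, choosing the second option in a tie.

If no response at $x_i$ succeeds in round $k$, then the reward term at that prompt is zero. Its contribution to $\hW_k$ is nonpositive for every candidate and equals zero for $\pi_k$. Thus $\pi_k$ is retained at $x_i$ whenever it is the second option. This covers all $k\ge1$, and also $k=0$ when $q=0$. When $k=0$ and $q\ge1$, suppose no response at $x_i$ belongs to $\mathcal E$. The two options then agree at every visited history, so they tie and $\bar\pi$ is selected.

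\textbf{Step 4: most prompts stall.}
Call $x_i$ stalled if $\pi_1,\ldots,\pi_K$ all agree with $\bar\pi$ there. By Step 3, it can escape only through a response in $\mathcal E$ in round zero, or through a later success while its policy is still $\bar\pi$. Each of the $n$ responses causes such an event with probability at most $p\eta$. Since $q\ge1/(4\beta)-1$,
\[
 \Pr(x_i\text{ is not stalled})\le np\eta\le\frac{160e^{1/60}}{20000}\le\frac1{100}.
\]
By Markov's inequality, with probability at least $4/5$, at most $d/20$ of the prompts $x_i$ are not stalled. Stalled prompts have reward at most $1/10$, and all others have reward at most one. On this event,
\[
 V_N(\pi_0)-J(\pi_K)\ge dp\Bigl(\frac15-\frac1{10}-\frac1{20}\Bigr)=2\epsilon.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:minimax}}
The proof adapts the standard label-search argument for multiclass learning with bandit feedback; see \citet{daniely2015}.
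\begin{proof}
Let $\pi_0$ be uniform on $N$ tokens. A reward in $\mathcal R$ specifies one correct token $\theta_i$ at each $x_i$. Draw the $\theta_i$ independently and uniformly, and let $c_i$ count the draws of $x_i$.

Treat one response sampled from $\widehat\pi$ at $x_i$ as an additional guess. Condition on the prompt draws, the learner's randomness and all $\theta_j$ with $j\ne i$. As long as every guess at $x_i$ is wrong, these guesses follow a fixed list of at most $Gc_i+1$ tokens. The final guess is therefore correct with probability at most
\[
 \min\{1,(Gc_i+1)/N\}\le1/N+c_i\min\{1,G/N\}.
\]
Since $\E c_i=mp$, we obtain
\[
 \E J_{x_i}(\widehat\pi)\le\frac1N+\frac{mGp}{\max\{N,G\}}\le\frac1{40}+\frac1{10}=\frac18.
\]
By Markov's inequality, $d^{-1}\sum_iJ_{x_i}(\widehat\pi)\le1/2$ with probability at least $3/4$. The best-of-$N$ reward at each $x_i$ is at least $1-1/e>0.63$. On this event, $V_N(\pi_0)-J(\widehat\pi)\ge0.13\,dp>\epsilon$. The probability bound holds on average over $\theta$, and hence for some fixed reward in $\mathcal R$.
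\end{proof}

\end{document}
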